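# The Exact Price of Incentivized Exploration from Decentralized Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal watches $M$ heterogeneous, self-interested bandit learners for $T$ rounds. She may pay them to explore, and she wants to find the arm with the best average reward with probability $1-\delta$. Shi, Xu, Xiong and Shen (2021) introduced this problem and bounded the cost of one mechanism. We determine the optimal cost, including its leading constant, for general reward distributions on $[0,1]$. Our mechanism keeps their incentive guarantee and pays at most $V+o(\log(1/\delta))$ to any consistent agents, where $V$ is the value of a convex program. If the agents are asymptotically optimal learners, no correct mechanism with voluntary participation and subpolynomial cost pays less, to first order. Free exploration has a sharp threshold at $\log(1/\delta)=\gamma_*\log T$, for an explicit $\gamma_*>0$. In particular, for fixed $\delta$ the expected cost tends to zero with any number of agents. We also prove a finite-time bound without the $\log\log$ term of the earlier analysis.

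## 1 Introduction

In many applications of multi-armed bandits, the party that wants information does not pull the arms. A platform may want to know which product is best on average, while each user experiments only to find a personal favorite. The platform gets the users' own experiments for free and must pay for any others.

Shi et al. (2021) formalized this situation and proposed the "Observe-then-Incentivize" (OTI) mechanism. Their main theorem says that agents do best by accepting its incentives. It also says that, for consistent agents and large $T$, OTI finds the best arm with probability $1-\delta$ at expected cost

$$
O\bigg(\sum_{k,m}\bigg[\frac{\log(KT/\delta)}{M\Delta_k^2}+\frac{\log\log(KT/\delta)}{\Delta_k^2}-\min\Big\{\frac T2,\frac{\log(T/2)}{\mathrm{KL}(\mu_{k,m},\mu_{*,m})}\Big\}\bigg]^+\bigg).\tag{1}
$$

Here $K$ is the number of arms, $\Delta_k$ is the global gap of arm $k$, and the last term counts the free pulls of arm $k$ by agent $m$.

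This result has three limitations. Every purchased pull costs $1$, however little the agent loses by it. The demand for samples grows with $\log T$, and part of it does not shrink with $M$. Finally, there is no lower bound.

We address all three with a mechanism called "Observe-Certify-Refund" (OCR), whose cost we match by a lower bound. A simple consequence of our upper bound is

$$
\mathbb E[C(T)]\le\sum_{k,m:\,\Delta_{k,m}>0}\Delta_{k,m}\bigg[\frac{\log(1/\delta)}{M\Delta_k^2}-\frac{\log T}{\mathrm{KL}(\nu_{k,m},\nu_{*,m})}\bigg]^++o\big(\log(1/\delta)\big),\tag{2}
$$

where $\Delta_{k,m}\le1$ is the local gap and the divergence is the same as in (1). The results rest on three components.

- **A protocol that refunds regret.** It pays about $\Delta_{k,m}$ per pull although nobody knows the gaps. Following it is exactly optimal for the agents, on every instance and at every horizon.
- **An optimal certificate for the best arm.** One convex program chooses both the pulls to buy and the test to apply to them.
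- **A lower bound on payments.** It allows arbitrary messages and arbitrary nonnegative bonuses.

## 2 Related Works

**Incentivized exploration.** Paying myopic agents to explore was studied by Frazier et al. (2014) and Wang and Huang (2018). Later principal-agent bandit models (Scheid et al., 2024; Liu and Ratliff, 2024) concern the principal's regret. The closest work is Shi et al. (2021), and we know of no later improvement of (1). We take from it the model, the passive first half of the game, the ban on agents who refuse, and the proof idea of pausing an agent's strategy during purchased pulls. Deferred bonuses have been used with strategic arms (Braverman et al., 2019; Ben Yahmed et al., 2025), for a different purpose.

**Best arm identification.** Matching a change-of-measure bound by solving its allocation program follows Garivier and Kaufmann (2016). There are versions with offline data (Agrawal et al., 2023), sampling costs (Kanarios et al., 2024), regret as the cost (Yang et al., 2024), and heterogeneous clients (Chen et al., 2022). Our program combines these features. In those works the learner controls the new samples and there is no incentive constraint.

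**Bounded rewards.** Our test is a betting statistic, in the spirit of Waudby-Smith and Ramdas (2024) and the stratified tests of Spertus et al. (2024). Its analysis adapts the duality of Honda and Takemura (2010) to a constraint on a sum of means.

## 3 Problem Formulation

### 3.1 Agents and the Principal

There are $M\ge1$ agents and $K\ge2$ arms. In each round every agent pulls one arm. Arm $k$ gives agent $m$ independent rewards from an unknown distribution $\nu_{k,m}$ on $[0,1]$ with mean $\mu_{k,m}$. We regard each pair $(k,m)$ as carrying an infinite i.i.d. sequence of rewards, revealed in order. Let $N_{k,m}(t)$ be its number of pulls up to round $t$.

Agent $m$'s best arm has distribution $\nu_{*,m}$ and mean $\mu_{*,m}$, and $\Delta_{k,m}=\mu_{*,m}-\mu_{k,m}$. The locally suboptimal pairs form the set $\mathcal S=\{(k,m):\Delta_{k,m}>0\}$.

The global mean of arm $k$ is $\mu_k=\frac1M\sum_m\mu_{k,m}$, and $k_*$ maximizes it. Put $\Delta_k=\mu_{k_*}-\mu_k$ for $k\ne k_*$, and $\Delta_{k_*}=\Delta_{\min}=\min_{k\ne k_*}\Delta_k$.

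Let $\mathcal I$ be the class of instances whose best local and global arms are unique and whose means are all below $1$. The last condition excludes a degenerate case, since an agent who always receives reward $1$ need not explore.

### 3.2 Incentives and Objectives

The principal sees all actions and rewards. Before each round she may announce nonnegative bonuses on any agent's arms. An agent collects the reward and the bonus of the arm it pulls, and $U_m$ denotes its total over $T$ rounds. The principal's total payment is $C(T)$ and her answer is $\hat k$.

An agent sees only its own history and does not know $T$. As in Shi et al. (2021), it runs its own *stand-alone strategy* until the principal first intervenes. Write $\mathrm{Reg}^w_m(t)$ for the regret $\sum_k\Delta_{k,m}\mathbb E N_{k,m}(t)$ of that strategy without a principal. For $(k,m)\in\mathcal S$, define $f_{k,m}\in(0,\infty)$ by

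$$
1/f_{k,m}=\inf\{\mathrm{KL}(\nu_{k,m},q):\ q\text{ is a distribution on }[0,1]\text{ with mean}>\mu_{*,m}\}.
$$

A strategy is *consistent* if $\mathrm{Reg}^w_m(t)=o(t^\psi)$ for all $\psi>0$ and all instances in $\mathcal I$. It is *efficient* if, on all these instances,

$$
\mathrm{Reg}^w_m(t)\le(1+o(1))\sum_{k:(k,m)\in\mathcal S}\Delta_{k,m}f_{k,m}\log t .
$$

Efficient strategies exist: anytime KL-UCB-Switch satisfies $\mathbb EN_{k,m}(t)\le f_{k,m}\log t+O((\log t)^{6/7})$ (Garivier et al., 2022).

Throughout, $\delta\le1/2$ and $L=\log(1/\delta)$. In asymptotic statements, $T\to\infty$ while the instance and the stand-alone strategies are fixed. The level $\delta$ may depend on $T$, provided $L=o(T^\psi)$ for every $\psi>0$. This covers both fixed $\delta$ and $\delta=T^{-\gamma}$.

### 3.3 The Price of Exploration

Let $\mathrm{Alt}$ be the set of $\nu'\in\mathcal I$ that agree with $\nu$ outside $\mathcal S$ and whose best global arm is not $k_*$. Writing $i$ for a pair $(k,m)$, define

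$$
\mathcal W=\Big\{w\in(0,\infty)^{\mathcal S}:\ \sum_{i\in\mathcal S}w_i\,\mathrm{KL}(\nu_i,\nu'_i)\ge1\ \text{ for all }\nu'\in\mathrm{Alt}\Big\},
$$

$$
V(T,\delta)=\inf_{w\in\mathcal W}\sum_{i\in\mathcal S}\Delta_i\big[w_iL-f_i\log T\big]^+,\qquad 
\gamma_*=\inf_{\nu'\in\mathrm{Alt}}\sum_{i\in\mathcal S}f_i\,\mathrm{KL}(\nu_i,\nu'_i),
$$

with $\inf\emptyset=\infty$. In words, the principal needs $w_iL$ pulls of pair $i$, receives $f_i\log T$ of them for free, and buys the rest at price $\Delta_i$. We also write $V=L\,v(\log T/L)$, where

$$
v(a)=\inf_{w\in\mathcal W}\sum_{i\in\mathcal S}\Delta_i[w_i-af_i]^+ .
$$

## 4 A Mechanism That Refunds Regret

### 4.1 The "Refund-or-Ban" Protocol

The principal commits to the following rules.

**Request.** During the incentivizing phase she may ask an agent to pull a given arm, with no immediate payment. Let $P_{k,m}$ count these requests to agent $m$ for arm $k$, and let $P_m=\sum_kP_{k,m}$. (If bonuses are the only permitted messages, a request can be signaled by an arbitrarily small bonus.)

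**Audit.** When the phase ends, an agent with $P_m\ge K$ is asked to pull every arm $b_m=\lfloor(P_m/K)^{2/3}\rfloor$ more times. Each audit pull carries a bonus of $1$. Let $\bar Y_{k,m}$ be the average audit reward of arm $k$.

**Refund.** In the next round the agent is offered the same bonus on all arms, equal to

$$
\sum_kP_{k,m}\Big(\max_j\bar Y_{j,m}-\bar Y_{k,m}\Big).\tag{3}
$$

If $P_m<K$, there is no audit and the refund is $P_m$.

**Ban.** An agent who refuses any request, including an audit request, receives no further messages or bonuses.

The audit comes after the pulls that it prices. Whatever the agent has seen by then, Jensen's inequality makes the expected refund at least its true loss.

### 4.2 The Observing Phase

The principal is silent for $\lfloor T/2\rfloor$ rounds. Let $N^0_{k,m}=N_{k,m}(\lfloor T/2\rfloor)$.

### 4.3 The Incentivizing Phase

To *top up* a pair to $n$ means to request it until it has been pulled at least $n$ times in total. Arms are handled one after another and agents in parallel. The phase ends when an arm is output. It also ends, with no output, if a request is refused or more than $\lfloor T/5\rfloor$ rounds would be needed. An audit lasts $Kb_m\le P_m\le T/5$ rounds, so for $T\ge10$ every refund is paid by round $T$.

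**The test.** For arms $j\ne k$, let $i$ range over $\{j,k\}\times[M]$. Let $Z_i$ be a reward of pair $i$ if its arm is $j$, and one minus such a reward if its arm is $k$. Then

$$
\sum_i\mathbb EZ_i=M+M(\mu_j-\mu_k).\tag{4}
$$

Let $Z_{i,l}$ be the value obtained from the $l$-th pull of pair $i$. Define

$$
G_{jk}(n,u,\eta)=\sum_i\Big(\sum_{l=1}^{n_i}\log\frac{u_i+\eta Z_{i,l}}{n_i}+n_i-u_i\Big)-\eta M,
$$

$$
D_{jk}(n,u,\eta)=\sum_i\Big(n_i\,\mathbb E\log\frac{u_i+\eta Z_i}{n_i}+n_i-u_i\Big)-\eta M .
$$

A large value of $G_{jk}$ is evidence that $\mu_j>\mu_k$. Its mean $D_{jk}$ is defined for real $n_i>0$. It is jointly concave and positively homogeneous of degree one, because $n\log(y/n)$ is.

**Certification.** Let $B=\lfloor L\log(1+L)/M\rfloor$. If $B=0$, skip these steps.

1. Top up every pair to $s=\lceil\sqrt B\rceil$. Use the empirical distributions of the first $s$ rewards to compute a best global arm $j$, local gaps $\hat\Delta_{k,m}$, and plug-in versions $\hat D_{jk}$ of $D_{jk}$.
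2. Over $n\in[1,B]^{KM}$ and $(u^k,\eta^k)\in[1,B]^{2M+1}$ for $k\ne j$, solve the convex program
$$
\min\sum_{k,m}\Big(\hat\Delta_{k,m}+\frac1L\Big)[n_{k,m}-N^0_{k,m}]^+\quad\text{s.t.}\quad\hat D_{jk}(n,u^k,\eta^k)\ge L+L^{4/5}\ \ \forall k\ne j.\tag{5}
$$
3. If (5) is feasible, round all coordinates of a solution up to integers and top up each pair to $n_{k,m}$. Output $j$ if $G_{jk}(n,u^k,\eta^k)\ge\tau:=\log(2KB^{4M+1}/\delta)$ for all $k\ne j$.

**Fallback.** If certification gives no output, run successive elimination (Even-Dar et al., 2006) with restarts $R=0,1,2,\dots$. Run $R$ starts with $A=[K]$ and $\beta_R=\log(16K^2M4^R/\delta)$. For $r=0,\dots,R$ it does the following.

1. Top up all pairs in $A\times[M]$ to $2^r$. Let $\hat\mu_{k,r}$ average the first $2^r$ rewards of arm $k$ over all agents.
2. With $c_{r,R}=\sqrt{\beta_R/(M2^{r+1})}$, remove each $k$ with $\hat\mu_{k,r}<\max_{j\in A}\hat\mu_{j,r}-2c_{r,R}$.
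3. If one arm remains, output it.

All runs reuse the same rewards.

## 5 Theoretical Analysis

### 5.1 Main Results

**Theorem 1.** *Under OCR it is in every agent's best interest to serve all requests, in the sense of Lemma 1(a). Suppose that the agents do so, that their stand-alone strategies are consistent, and that $\nu\in\mathcal I$. Then $\mathbb P[\hat k=k_*]\ge1-\delta$ for all large $T$, and*

$$
\mathbb E[C(T)]\le V(T,\delta)+o(L).
$$

*If $\limsup L/\log T<\gamma_*$, then also $\mathbb P[C(T)=0]\to1$.*

For the converse, a *scheme* specifies, for each $T$, a mechanism and the agents' responses to it. It may use any messages and any nonnegative bonuses from the first round on, but it does not know the instance. Call it *admissible* if the following hold on every instance in $\mathcal I$.

- *Correctness:* $\mathbb P[\hat k=k_*]\ge1-\delta$ for all large $T$.
- *Voluntary participation:* $\mathbb EU_m\ge T\mu_{*,m}-\mathrm{Reg}^w_m(T)$ for all $m$ and all large $T$. That is, no agent would gain by ignoring the principal.
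- *Subpolynomial cost:* $\mathbb E[C(T)]=o(T^\psi)$ for all $\psi>0$.

The last condition plays the role of consistency. It excludes schemes that guess the instance and pay heavily when the guess is wrong.

**Theorem 2.** *Suppose the stand-alone strategies are efficient. On every $\nu\in\mathcal I$, every admissible scheme satisfies*

$$
\mathbb E[C(T)]\ge V(T,\delta)-o(L).
$$

*OCR, with the responses constructed in Lemma 1(a), is admissible. It therefore attains this bound.*

**Proposition 1.** *The function $v$ is nonincreasing and Lipschitz, and $\gamma_*>0$. For $a>0$, we have $v(a)=0$ if and only if $a\ge1/\gamma_*$. Moreover, $V(T,\delta)$ is at most the sum in (2).*

These results improve (1) in several ways.

*Fixed confidence.* For fixed $\delta$, we have $V=0$ for large $T$, so $\mathbb E[C(T)]\to0$ for every $M\ge1$. The bound (1) is in general of order $\log T$ unless $M$ is large.

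*A sharp threshold.* Let $\delta=T^{-\gamma}$. If $\gamma<\gamma_*$, OCR pays nothing with probability tending to one. If $\gamma>\gamma_*$ and the agents are efficient, every admissible scheme pays $\Omega(\log T)$.

*An unbounded gain in the constant.* Take two agents with Bernoulli means $(\frac12+2h,\frac12)$ and $(\frac12,\frac12+h)$, and let $\delta=1/T$. For small $h$, (1) is of order $h^{-2}\log T$, whereas (2) is at most $(6/h+o(1))\log T$.

The next result holds in finite time, uniformly in the number of agents.

**Theorem 3.** *Run OCR with $T\ge10$ and with the default $B$ or any other integer $B\ge0$. Put*

$$
\bar n_k=\max\Big\{1,\ B,\ \frac{32}{M\Delta_k^2}\log\frac{10^4K^2}{\delta\Delta_{\min}^4}\Big\}.
$$

*Suppose the agents serve all requests and otherwise behave arbitrarily. Then*

$$
\mathbb E[C(T)]\le2\sum_{k,m}\mathbb E\big([\bar n_k-N^0_{k,m}]^+\big)+2\delta .
$$

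*If $T\ge10\sum_k\bar n_k$, then with probability at least $1-\delta$ we have both $\hat k=k_*$ and $C(T)\le2\sum_{k,m}[\bar n_k-N^0_{k,m}]^+$.*

With the default $B$, the demand $\bar n_k$ does not depend on $T$ and falls like $1/M$ until it reaches one pull. From then on, exploration is free with probability $1-\delta$ already at $T=10K$, provided each agent tries each arm once in the observing phase.

Shi et al. (2021) asked whether their $\log\log$ term can be removed. Theorem 3 removes it from the cost by using equally long prefixes in place of the agents' full sample means, whose biases need not average out. For example, an agent who pulls a Bernoulli$(1/2)$ arm a second time only after a success has expected sample mean $3/8$.

The proofs use the following three steps. All details are in the appendices.

### 5.2 Proof Step 1: Refunds Are Sufficient and Nearly Exact

**Lemma 1.** *Under Refund-or-Ban, the following hold for any rule generating the requests and any behavior of the other agents.*

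*(a) For every strategy $\Pi$ of agent $m$ there is a strategy $\Pi'$ that serves all requests and earns at least the same $\mathbb EU_m$ on every instance. It depends on neither $\nu$ nor $T$, and it agrees with $\Pi$ before the first request.*

*(b) The total payment $C_m$ to an agent who serves all requests satisfies $C_m\le2P_m$ and*

$$
\mathbb EC_m\le\sum_k\Delta_{k,m}\mathbb EP_{k,m}+(1+\sqrt{\log K})K^{1/3}(\mathbb EP_m)^{2/3}.
$$

Part (a) is the guarantee that Shi et al. (2021) obtain with unit bonuses.

### 5.3 Proof Step 2: Certificates Are Valid and Optimal

**Lemma 2.** *Whatever the agents do, certification outputs a wrong arm with probability at most $\delta/2$.*

The next lemma shows that the test can extract all the information allowed by a change of measure.

**Lemma 3.** *Let $w\in\mathcal W$ and $c\in(0,1)$. Extend $w$ by a constant $W$ outside $\mathcal S$. If $W$ is large enough, then for every $k\ne k_*$ there are strictly positive $u^k,\eta^k$ with $D_{k_*k}(w,u^k,\eta^k)>c$.*

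For the fallback, let $\mathcal H_R$ be the event that $|\hat\mu_{k,r}-\mu_k|\le c_{r,R}$ for all $k$ and all $r\le R$. It is determined by the reward sequences alone. Put $\Xi=\sum_{R\ge0}2^{R+1}\mathbf 1\{\mathcal H_R\text{ fails}\}$.

**Lemma 4.** *We have $\mathbb E\Xi\le\delta/(KM)$. The fallback never tops up a pair $(k,m)$ beyond $\max\{\bar n_k,\Xi\}$. If $\Xi=0$ and the fallback is not interrupted, it outputs $k_*$.*

### 5.4 Proof Step 3: Free Pulls Hold in Probability

A lower bound on $\mathbb EN$ gives no useful upper bound on $\mathbb E([n-N]^+)$. We therefore need the bound of Lai and Robbins (1985) and Burnetas and Katehakis (1996) in probability. We repeat their argument to cover procedures that depend on the horizon.

**Lemma 5.** *For each $t$, consider a procedure that does not know the instance and in which every agent makes $t$ pulls. Suppose $\sum_k\Delta_{k,m}\mathbb EN_{k,m}(t)=o(t^\psi)$ for all $\psi>0$ and all instances in $\mathcal I$. Then for $\nu\in\mathcal I$, $(k,m)\in\mathcal S$ and $\epsilon\in(0,1)$,*

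$$
\mathbb P[N_{k,m}(t)<(1-\epsilon)f_{k,m}\log t]\to0 .
$$

## 6 Discussions and Future Works

**Commitment.** Refund-or-Ban requires the principal to honor a deferred payment. If she cannot commit to this, she can make the same requests with the unit bonuses of Shi et al. (2021). Theorem 3, the vanishing cost at fixed $\delta$, and free exploration below $\gamma_*$ all remain valid, because their proofs bound the number of requests.

**Inefficient agents.** Theorem 2 shows that Theorem 1 is the best guarantee that can hold for all consistent agents. It does not determine the optimal cost for a particular agent who explores more than necessary, such as one running standard UCB. OCR uses the extra pulls through $N^0$, but we do not claim optimality in that case.

**Growing populations.** The exact constant is proved for fixed $K$ and $M$. Finding it when $M$ grows with $T$ remains open.

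## 7 Conclusions

To first order, the principal must pay efficient learners for the additional regret that her question imposes on them, and she need not pay more. A short final audit lets her pay this amount without knowing the gaps and without weakening the agents' incentives. The resulting price is $V(T,\delta)$, which vanishes exactly when $\log(1/\delta)\le\gamma_*\log T$.

## Appendix

We repeatedly use the following fact. For distributions $p,q,q'$ and $\epsilon\in(0,1)$,

$$
\mathrm{KL}\big(p,(1-\epsilon)q+\epsilon q'\big)\le\mathrm{KL}(p,q)-\log(1-\epsilon).\tag{6}
$$

It holds because the mixture dominates $(1-\epsilon)q$.

### A Proof of Lemma 1

Condition on the history at the end of the incentivizing phase, and suppose the agent serves its audit. The audit rewards are fresh, so the expectation of (3) is

$$
\sum_kP_{k,m}\Delta_{k,m}+P_m\Big(\mathbb E\max_j\bar Y_{j,m}-\mu_{*,m}\Big).
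$$

The last bracket is nonnegative by Jensen's inequality. It is at most $\mathbb E\max_j(\bar Y_{j,m}-\mu_{j,m})\le\sqrt{\log K/(2b_m)}$, since each centered average is sub-Gaussian with variance proxy $1/(4b_m)$. In particular,

$$
\mathbb E[\text{refund}\mid\text{history}]\ge\sum_kP_{k,m}\Delta_{k,m}.\tag{7}
$$

This also holds when $P_m<K$, because gaps are at most $1$.

**(a)** Let $\Pi'$ follow $\Pi$ until the first round $\sigma$ in which $\Pi$ would refuse a request. From then on, $\Pi'$ serves all requests. In rounds without a request it advances a copy of $\Pi$ that believes it refused at $\sigma$ and was banned. The copy's first action is the one $\Pi$ chose at $\sigma$. It sees only the rewards of its own actions.

If there is no such round $\sigma\le T$, the two payoffs agree. Otherwise, condition on everything up to and including $\Pi$'s choice at $\sigma$. Draw the agent's later rewards from two independent sources, one for requested pulls and one for all other pulls. Let the banned $\Pi$ and its copy share the second source and their internal randomness.

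They then generate the same sequence of arms. The banned $\Pi$ plays its first $T-\sigma+1$ terms and receives no bonus. The strategy $\Pi'$ plays a prefix of these terms, together with the requested arms.

For either strategy, the expected reward in these rounds, excluding bonuses, is $(T-\sigma+1)\mu_{*,m}$ minus the expected sum of the gaps of the arms pulled. Gaps are nonnegative. It therefore suffices that the expected bonuses of $\Pi'$ from round $\sigma$ on cover the expected gaps of the pulls requested from round $\sigma$ on.

Each audit pull is covered by its unit bonus. If $\sigma$ lies in the audit, no other requests remain and the refund is nonnegative. If $\sigma$ precedes the audit, (7) and the tower property cover the remaining requests.

**(b)** If $P_m<K$, then $C_m=P_m\le K^{1/3}P_m^{2/3}$. Otherwise the audit costs $Kb_m\le K^{1/3}P_m^{2/3}\le P_m$, and the refund is at most $P_m$. Since $b_m\ge\frac12(P_m/K)^{2/3}$, the conditional expected refund exceeds $\sum_kP_{k,m}\Delta_{k,m}$ by at most $\sqrt{\log K}\,K^{1/3}P_m^{2/3}$. Take expectations and use the concavity of $x^{2/3}$. ∎

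### B Proof of Lemma 2

Fix $j\ne k_*$ and an integer point $(n,u,\eta)\in\{1,\dots,B\}^{4M+1}$. Independence, the inequality $x\le e^{x-1}$, and (4) give

$$
\mathbb E\,e^{G_{jk_*}(n,u,\eta)}=e^{-\eta M}\prod_i\Big(\frac{u_i+\eta\mathbb EZ_i}{n_i}\Big)^{n_i}e^{n_i-u_i}\le e^{\eta M(\mu_j-\mu_{k_*})}\le1 .
$$

By Markov's inequality and a union bound, the probability that $G_{jk_*}\ge\tau$ for some such $j$ and some such point is at most $KB^{4M+1}e^{-\tau}=\delta/2$. A wrong output implies this event, however the point was selected. ∎

### C Proof of Lemma 3

Fix $k\ne k_*$ and $W$. Consider $D=D_{k_*k}(w,u,\eta)$ as a function of $u\ge0$ and $\eta\ge0$, with values in $[-\infty,\infty)$. It is upper semicontinuous by Fatou's lemma, tends to $-\infty$ at infinity, and equals $0$ at $(u,\eta)=(w,0)$. So it attains a finite maximum $g(W)$. At a maximizer, $Y_i:=u_i+\eta Z_i>0$ almost surely.

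**From a maximizer to an alternative.** The right derivatives in $u_i$ and $\eta$ are nonpositive. Computing them by monotone convergence gives

$$
w_i\,\mathbb E[1/Y_i]\le1,\qquad\sum_iw_i\,\mathbb E[Z_i/Y_i]\le M.\tag{8}
$$

The derivative of $\lambda\mapsto D(w,\lambda u,\lambda\eta)$ vanishes at $\lambda=1$. Hence $\sum_iw_i=\sum_iu_i+\eta M$, and

$$
g(W)=\sum_iw_i\,\mathbb E\log(Y_i/w_i).
$$

Let $p_i$ be the law of $Z_i$. Define $q_i$ by reweighting $p_i$ with the density $w_i/(u_i+\eta z)$ and placing any missing mass at $0$. By (8), each $q_i$ is a probability distribution and the means of the $q_i$ sum to at most $M$. Also $dp_i/dq_i\le(u_i+\eta z)/w_i$ holds $p_i$-almost surely. Therefore $\sum_iw_i\mathrm{KL}(p_i,q_i)\le g(W)$.

Convert the $q_i$ back to reward distributions and leave the other arms unchanged. By (4), this gives a family $\nu^W$ with $\mu^W_k\ge\mu^W_{k_*}$ and $\sum_iw_i\mathrm{KL}(\nu_i,\nu_i^W)\le g(W)$.

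**Letting $W$ grow.** Suppose $g(W)\le c$ along a sequence $W\to\infty$. Pass to a subsequence on which $\nu^W$ converges weakly to some $\nu'$. Means are weakly continuous and KL is weakly lower semicontinuous. Outside $\mathcal S$ the divergences are at most $c/W$, so $\nu'=\nu$ there. Furthermore,

$$
\mu'_k\ge\mu'_{k_*},\qquad\sum_{i\in\mathcal S}w_i\mathrm{KL}(\nu_i,\nu_i')\le c<1 .
$$

We now perturb $\nu'$ into $\mathrm{Alt}$. Since $\sum_i\mathbb E_{\nu'}Z_i\le M<\sum_i\mathbb E_\nu Z_i$, some $i\in\mathcal S$ has $\mathbb E_{\nu'}Z_i<\mathbb E_\nu Z_i$. Its divergence is finite and $\mathbb E_\nu Z_i>0$, so $\mathbb E_{\nu'}Z_i>0$. Mixing in a little mass at $Z_i=0$ thus makes $\mu'_k>\mu'_{k_*}$ strictly.

Next, mix each $\nu'_i$ with $i\in\mathcal S$ with a much smaller mass at a generic point of $(0,1)$. All means are now below $1$. All local and global ties are broken, because each agent has only one pair outside $\mathcal S$. The result lies in $\mathrm{Alt}$. By (6), its weighted divergence is still below $1$ if the masses are small. This contradicts $w\in\mathcal W$.

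So $g(W)>c$ for all large $W$, simultaneously for the finitely many $k$. Finally, adding $\epsilon$ to every coordinate of $(u,\eta)$ lowers $D$ by at most $3M\epsilon$, so the coordinates can be made positive. ∎

### D Proof of Lemma 4

The estimate $\hat\mu_{k,r}$ averages $M2^r$ independent variables in $[0,1]$ and has mean $\mu_k$. Hoeffding's inequality gives $\mathbb P[\mathcal H_R\text{ fails}]\le2K(R+1)e^{-\beta_R}$. Hence

$$
\mathbb E\Xi\le\frac{\delta}{4KM}\sum_{R\ge0}(R+1)2^{-R}=\frac{\delta}{KM}.
$$

On $\mathcal H_R$, run $R$ never removes $k_*$. It removes $k\ne k_*$ once $4c_{r,R}<\Delta_k$, that is, once $2^r>8\beta_R/(M\Delta_k^2)$. So every level at which it tops up arm $k$ satisfies

$$
2^r\le\max\{1,\,16\beta_R/(M\Delta_k^2)\}.\tag{9}
$$

This includes $k_*$, which is topped up only while another arm is active.

Let $R_*$ be the least $R$ with $2^R>8\beta_R/(M\Delta_{\min}^2)$. The inequality persists for larger $R$, since $\beta_{R+1}\le2\beta_R$. Thus a run $R\ge R_*$ outputs $k_*$ on $\mathcal H_R$. No run outputs a wrong arm on its event $\mathcal H_R$, so the last claim of the lemma follows.

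Suppose $R_*\ge1$ and write $\beta=\beta_{R_*}$. Minimality gives $2^{R_*}\le16\beta/(M\Delta_{\min}^2)$, so $e^\beta\le4096K^2\beta^2/(\delta\Delta_{\min}^4)$. Using $\beta^2\le16e^{-2}e^{\beta/2}$, we obtain

$$
\beta\le2\log\frac{10^4K^2}{\delta\Delta_{\min}^4}.
$$

Each run falls into one of three cases.

- If $R\le R_*$ and $\mathcal H_R$ holds, its targets for arm $k$ are at most $\bar n_k$. This follows from (9) and the bound on $\beta$, and is trivial when $R_*=0$.
- If $\mathcal H_R$ fails, its targets are at most $2^R\le\Xi$.
- If $R>R_*$, it starts only if $\mathcal H_{R-1}$ fails. Then again $2^R\le\Xi$. ∎

### E Proof of Lemma 5

Choose $q$ with mean above $\mu_{*,m}$ such that $\kappa=\mathrm{KL}(\nu_{k,m},q)$ satisfies $(1-\epsilon)f_{k,m}\kappa<1$. Let $\nu'$ be $\nu$ with $\nu_{k,m}$ replaced by $q$. By (6), we may perturb $q$ so that $\nu'\in\mathcal I$. Fix $\theta$ with $(1-\epsilon)f_{k,m}\kappa<\theta<1$.

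Put $n=(1-\epsilon)f_{k,m}\log t$ and $F=\{N_{k,m}(t)<n\}$. Under $\nu'$, arm $k$ is agent $m$'s unique best arm. The regret assumption and Markov's inequality give $\mathbb P_{\nu'}[F]=o(t^{\psi-1})$ for all $\psi>0$.

Let $\Lambda_l$ be the log-likelihood ratio of $\nu_{k,m}$ to $q$ on the first $l$ rewards of the pair. A change of measure yields

$$
\mathbb P_\nu[F]\le t^\theta\,\mathbb P_{\nu'}[F]+\mathbb P_\nu\Big[\max_{l\le n}\Lambda_l>\theta\log t\Big].
$$

The first term tends to zero because $\theta<1$. By the strong law, $\max_{l\le n}\Lambda_l/n\to\kappa$ almost surely, so the second term also tends to zero. ∎

### F Proof of Proposition 1

The function $v$ is an infimum of nonincreasing functions with the common Lipschitz constant $\sum_{i\in\mathcal S}\Delta_if_i$.

Take $w_{k,m}=1/(M\Delta_k^2)$. Let $\nu'\in\mathrm{Alt}$ have best global arm $k$, and put $x=\mu'_k-\mu_k$ and $y=\mu_{k_*}-\mu'_{k_*}$. Then $x+y>\Delta_k$. Divergences vanish outside $\mathcal S$, so Pinsker's and Jensen's inequalities give

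$$
\sum_{i\in\mathcal S}w_i\mathrm{KL}(\nu_i,\nu'_i)\ge\frac{2x^2}{\Delta_k^2}+\frac{2y^2}{\Delta_{\min}^2}\ge\frac{(x+y)^2}{\Delta_k^2}\ge1 .
$$

Thus $w\in\mathcal W$, and $\gamma_*\ge\min_if_i/w_i>0$. Mixing $\nu_{*,m}$ with a small mass at $1$ and using (6) shows that $f_{k,m}\ge1/\mathrm{KL}(\nu_{k,m},\nu_{*,m})$. With this $w$, we obtain the sum in (2).

If $a>0$ and $a\ge1/\gamma_*$, then $af\in\mathcal W$, so $v(a)=0$. If $0<a<1/\gamma_*$, choose $\nu'\in\mathrm{Alt}$ whose divergences $\kappa_i$ satisfy $a\sum_if_i\kappa_i<1$. Every $w\in\mathcal W$ then satisfies

$$
\sum_i[w_i-af_i]^+\kappa_i\ge1-a\sum_if_i\kappa_i>0 .
$$

The $\kappa_i$ are finite and the $\Delta_i$ are positive on $\mathcal S$, so $v(a)>0$. ∎

### G Proof of Theorem 3

Certification uses targets of at most $B$. With Lemma 4, this gives on every sample path

$$
P_{k,m}\le\big[\max\{\bar n_k,\Xi\}-N^0_{k,m}\big]^+\le[\bar n_k-N^0_{k,m}]^++\Xi .\tag{10}
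$$

The expectation bound follows from $C(T)\le2\sum_{k,m}P_{k,m}$ and $\mathbb E\Xi\le\delta/(KM)$.

A nonzero $\Xi$ is at least $2$, so $\mathbb P[\Xi>0]\le\delta/2$. By Lemma 2, with probability at least $1-\delta$ we have $\Xi=0$ and no wrong certificate. On this event, certification takes at most $KB$ rounds. The fallback takes at most $\sum_k\bar n_k$ rounds, because agents work in parallel and rewards are reused. The total is at most $2\sum_k\bar n_k\le T/5$. So the phase is not interrupted, its output is $k_*$, and (10) gives the cost bound. ∎

### H Proof of Theorem 1

The incentive claim is Lemma 1(a). Since $\bar n_k=O(L\log(2+L))=o(T)$, Theorem 3 gives correctness for large $T$.

For the other claims, it suffices to treat subsequences of two kinds, since every subsequence contains one of them. In the first kind, $L$ is bounded. In the second, $L\to\infty$ and $\log T/L\to a\in[0,\infty]$. We set $v(\infty)=0$, in agreement with Proposition 1.

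By Lemma 5 and consistency, for every $\epsilon>0$, with probability tending to one,

$$
N_i^0\ge(1-\epsilon)f_i\log T\quad(i\in\mathcal S),\qquad N^0_i\ge T/4\quad(i\notin\mathcal S).\tag{11}
$$

**Bounded $L$.** The $\bar n_k$ are bounded. The variable $\Xi$ is at most its value for $\delta=1/2$, which is integrable and does not depend on $T$. By (10), (11) and dominated convergence, $\mathbb EP_{k,m}\to0$. Hence $\mathbb E[C(T)]\to0$ and $\mathbb P[C(T)=0]\to1$.

From now on $L\to\infty$. Note that $B/L\to\infty$.

**Estimation errors.** Let $\mathcal E$ be the event that, for every pair and every $n\le B$, the empirical distribution function $F_n$ of the first $n$ rewards satisfies $\|F_n-F\|_\infty\le\log L/\sqrt n$. The inequality $\mathbb P[\|F_n-F\|_\infty>x]\le2e^{-2nx^2}$ (Massart, 1990) gives

$$
\mathbb P[\mathcal E^c]\le2KMB\,e^{-2\log^2L},
$$

which decays faster than every power of $L$.

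For a smooth monotone function $\phi$, integration by parts gives $|\int\phi\,d(F_n-F)|\le|\phi(1)-\phi(0)|\,\|F_n-F\|_\infty$. For $u,\eta\in[1,B]$, the function $\log(u+\eta z)$ varies by at most $\log(1+B)$ on $[0,1]$. Put $\rho=L^{3/4}\log^3L$. On $\mathcal E$, for large $T$ and uniformly over the box in (5), we obtain the following.

- The pilot means have error at most $B^{-1/4}\log L$, so $j=k_*$.
- The objective of (5) differs from $\sum_{i\in\mathcal S}\Delta_i[n_i-N^0_i]^+$ by $O(\rho)$.
- We have $|\hat D_{k_*k}-D_{k_*k}|\le2MB^{3/4}\log(1+B)\log L=O(\rho)$.
- At integer points, $|G_{k_*k}-D_{k_*k}|\le2M\sqrt B\log(1+B)\log L=O(\rho)$.

**Feasibility.** Fix $w\in\mathcal W$ and $\epsilon>0$. Apply Lemma 3 with $c=1/(1+\epsilon)$, and multiply the resulting point $(w,(u^k,\eta^k)_k)$ by $(1+\epsilon)L$. Call its first component $n^\circ$. For large $T$ the scaled point lies in the box. By homogeneity, all its values $D_{k_*k}$ are at least $(1+c')L$ for a constant $c'>0$. On $\mathcal E$ it is therefore feasible for (5). So the solution $n$ chosen by OCR satisfies

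$$
\sum_{i\in\mathcal S}\Delta_i[n_i-N_i^0]^+\le\sum_{i\in\mathcal S}\Delta_i[n_i^\circ-N_i^0]^++O(\rho).\tag{12}
$$

**The test succeeds.** Rounding $u$ and $\eta$ up lowers $D$ by at most $3M$. On the box,

$$
\partial D/\partial n_i=\mathbb E\log\big((u_i+\eta Z_i)/n_i\big)\ge-\log B,
$$

so rounding $n$ up lowers it by at most $2M\log B$. On $\mathcal E$, every tested statistic is thus at least $L+L^{4/5}-O(\rho)$. For large $T$ this exceeds $\tau=L+O(\log L)$. Also $KB\le T/5$ for large $T$. Hence on $\mathcal E$ certification outputs $k_*$, and $P_i\le s+1+[n_i-N_i^0]^+$.

**Expected cost.** By (10), the expected number of requests on $\mathcal E^c$ is at most $O(L\log L)\,\mathbb P[\mathcal E^c]+\delta=o(1)$. Also $\mathbb EP_m=O(L\log L)$, so the last term in Lemma 1(b) is $o(L)$. With (12), this gives

$$
\mathbb E[C(T)]\le\sum_{i\in\mathcal S}\Delta_i\,\mathbb E\big([n_i^\circ-N_i^0]^+\big)+o(L).
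$$

For $x,y>0$ and $N\ge0$, considering $x\le y$ and $x>y$ separately shows that

$$
[x-N]^+\le[x-y]^++x[1-N/y]^+ .
$$

Use this with $x=n_i^\circ=(1+\epsilon)w_iL$, $y=f_i\log T$ and $N=N_i^0$. By (11), the last term has expectation $o(L)$. Therefore

$$
\limsup\frac{\mathbb E[C(T)]}L\le\sum_{i\in\mathcal S}\Delta_i\big[(1+\epsilon)w_i-af_i\big]^+ .
$$

Let $\epsilon\to0$ and then take the infimum over $w$. The right side becomes $v(a)=\lim V/L$.

**Zero cost.** Suppose $\limsup L/\log T<\gamma_*$, so that $a>1/\gamma_*$. Choose $a'>1/\gamma_*$ and $\epsilon>0$ with $(1+\epsilon)a'<a$, and use $w=a'f\in\mathcal W$ above. With probability tending to one, $\mathcal E$ holds and, by (11), $N_i^0\ge n_i^\circ\ge s$ for all pairs. The pilot then needs no request, and (5) has value zero. Its weights are positive, so $\lceil n_i\rceil\le N_i^0$ for all $i$. The test succeeds without any request, and $C(T)=0$. ∎

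### I Proof of Theorem 2

Consider an admissible scheme. Agent $m$'s expected payoff is $T\mu_{*,m}-\sum_k\Delta_{k,m}\mathbb EN_{k,m}(T)$ plus its expected bonuses. Summing the participation constraints gives, on every instance and for large $T$,

$$
\mathbb E[C(T)]\ge\sum_{i\in\mathcal S}\Delta_i\,\mathbb EN_i(T)-\sum_m\mathrm{Reg}_m^w(T).\tag{13}
$$

The cost and the stand-alone regrets are subpolynomial on every instance. By (13), so is each agent's regret under the scheme. Lemma 5 therefore applies to the scheme itself and gives

$$
\mathbb EN_i(T)\ge(1-o(1))f_i\log T\qquad(i\in\mathcal S).\tag{14}
$$

Suppose the theorem fails on $\nu$. Then $\mathbb E[C(T)]\le V-\epsilon_0L$ along a subsequence, for some $\epsilon_0>0$. Along it $V>0$, so $\log T/L<1/\gamma_*$ by Proposition 1. In particular $L\to\infty$. Since $V\le Lv(0)$, (13) shows that $\mathbb EN_i(T)/L$ is bounded for $i\in\mathcal S$.

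Pass to a further subsequence on which $\log T/L\to a$ and $\mathbb EN_i(T)/L\to w_i$. By (14), $w_i\ge af_i$. By (13) and efficiency,

$$
\liminf\frac{\mathbb E[C(T)]}L\ge\sum_{i\in\mathcal S}\Delta_i(w_i-af_i)=\sum_{i\in\mathcal S}\Delta_i[w_i-af_i]^+ .\tag{15}
$$

The principal and the agents together form one adaptive sampling rule on $KM$ arms. For any such rule and any event $F$ determined by its history, Garivier et al. (2019) show that

$$
\sum_i\mathbb E_\nu[N_i(T)]\,\mathrm{KL}(\nu_i,\nu_i')\ge\mathrm{kl}(\mathbb P_\nu[F],\mathbb P_{\nu'}[F]),
$$

where $\mathrm{kl}$ is the Bernoulli divergence. Fix $\nu'\in\mathrm{Alt}$ and take $F=\{\hat k=k_*\}$. Correctness on $\nu$ and $\nu'$ makes the right side at least $\mathrm{kl}(1-\delta,\delta)=(1-o(1))L$.

Hence $\sum_{i\in\mathcal S}w_i\mathrm{KL}(\nu_i,\nu_i')\ge1$ whenever these divergences are all finite. If one is infinite, the constraint holds for every strictly positive weight vector. So $w+\epsilon\mathbf 1\in\mathcal W$ for every $\epsilon>0$. Letting $\epsilon\to0$ shows that the right side of (15) is at least $v(a)=\lim V/L$. This is a contradiction.

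It remains to check that OCR is admissible. Apply Lemma 1(a) to the strategy that ignores all messages and runs the stand-alone strategy. The resulting response serves all requests and earns at least the stand-alone payoff, so participation is voluntary. Theorem 3 gives correctness and a cost of $O(L\log(2+L))$, which is subpolynomial. ∎
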